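\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Fb}{\bar F}
\newcommand{\Hb}{\bar H}
\newcommand{\Mh}{\widehat M_{Prod}}
\newcommand{\I}{\mathcal I}
\newcommand{\En}{\mathcal E_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\Yn}{Y_{(n)}}

\begin{document}

\title{Necessary and Sufficient Conditions for Asymptotic Normality of Spectral Risk Measure Estimates from Left Truncated and Right Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deductibles and policy limits make insurance losses left truncated and right censored. For such data, Biswas and Sen (2024) estimate a spectral risk measure by plugging in the product limit estimator, and state a central limit theorem under a restriction that excludes the upper quantiles. We determine exactly when this estimator is asymptotically normal around the true risk at the rate $\sqrt n$. The spectrum may be unbounded or discontinuous, the loss distribution may have atoms and gaps, and the deductible and the limit may be dependent. Three conditions are together necessary and sufficient: a finite variance, a negligible tail beyond the largest observation, and a negligible curvature bias. No two of them imply the third. For bounded spectra the curvature condition reduces to the absence of a common jump of the spectrum and the quantile function. We also characterize $\sqrt n$-consistency. Finally, whenever the central limit theorem holds, a density free variance estimator and Efron's bootstrap are both consistent.
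\end{abstract}

\section{Introduction}

An insurer has to price a loss whose distribution it observes only in part. Two features of a policy are responsible for this.

\medskip
\noindent\textbf{Left Truncation:} A loss below the deductible $T$ produces no claim and leaves no record.

\smallskip
\noindent\textbf{Right Censoring:} A loss above the policy limit $S$ is recorded as $S$.
\medskip

Premiums are often computed from a weighted average of the quantiles of the loss. This is the distorted premium of Wang (1996), or the spectral risk measure (SRM) of Acerbi (2002).

\begin{definition}
Let $X\ge0$ be a loss with distribution function $F$, and let $\phi$ be an admissible risk spectrum (see Appendix A). The SRM of $X$ is
\[ M_\phi=\int_0^1\phi(u)F^{-1}(u)\,du. \]
\end{definition}

The mean, the expected shortfall and the exponential SRM have bounded spectra. The proportional hazards premium, $\phi(u)=r(1-u)^{r-1}$ with $0<r<1$, has an unbounded one.

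For complete data the plug-in estimator of $M_\phi$ is an $L$-statistic. Mason and Shorack (1992) give necessary and sufficient conditions for the asymptotic normality of $L$-statistics whose score function is smooth and regularly varying. Stigler (1973) shows, for the trimmed mean, that a common jump of the score and the quantile function destroys normality. Kr\"atschmer et al.\ (2015), Beutner and Z\"ahle (2016) and Kaji (2019) obtain limit theorems and bootstrap results by the functional delta method, under sufficient integrability conditions.

For left truncated and right censored (LTRC) data, $F$ is estimated by the product limit (PL) estimator of Tsai et al.\ (1987). Zhou (1996) linearizes it away from the right endpoint, and Lai and Ying (1991) treat a modified version on the whole observable range. Linear functionals have received much attention. Gill (1983), Stute (1995) and Akritas (2000) consider censoring. Stute and Wang (2008) consider truncation, assuming a weighted second moment and $\int dF/G<\infty$, where $G$ is the distribution function of $T$. S\'anchez Sellero et al.\ (2005) allow both mechanisms, for integrands that decay quickly in the right tail. These results do not cover an SRM, which is nonlinear in $F$ unless $\phi$ is constant.

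The closest work is Biswas and Sen (2024), who introduce the PL estimator of $M_\phi$. Their Theorem 1 states its asymptotic normality when $X,T,S$ are independent and continuous, $F$ has a density, $\int dF/G^2<\infty$, and the quantiles $F^{-1}(t)$ stay below a constant smaller than the right endpoint of $X\wedge S$. An admissible spectrum gives weight to every neighbourhood of $t=1$. So the last restriction cannot hold at all the levels that enter $M_\phi$, and the effect of the upper tail is left open.

The aim of this paper is to settle the question for the untrimmed estimator and for every admissible spectrum. We give three explicit conditions that are necessary and sufficient for the central limit theorem. One of them measures the curvature of the functional on the scale of the standard error of the PL estimator, and has no counterpart for linear functionals. Section 2 describes the model and the estimator. Section 3 gives the characterization, its simpler form for common spectra, and the results on variance estimation and the bootstrap. Section 4 contains examples, and Section 5 concludes. The proofs are in the appendices.

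\section{The estimator}

Let $X\ge0$ have an arbitrary distribution function $F$. Put $\Fb=1-F$, $\tau=\sup\{x:F(x)<1\}\le\infty$, $\I=\{x:0<F(x)<1\}$ and $a_F=\inf\I$. The pair $(T,S)$, with $0\le S\le\infty$, is independent of $X$. Its components may be discrete or dependent. Let $Y=X\wedge S$ and $\delta=\one(X\le S)$.

We write $P_0$ for the population law, assume $\alpha=P_0(T\le Y)>0$, and put $P=P_0(\,\cdot\mid T\le Y)$. The data $(Y_i,T_i,\delta_i)$, $1\le i\le n$, come from independent copies $(X_i,T_i,S_i)$ with law $P$. Define
\[ K(x)=P_0(T\le x\le S),\qquad C(x)=P(T\le x\le Y)=\alpha^{-1}K(x)\Fb(x-),\qquad \Hb(x)=P(Y>x). \]

Let $N(x)=\sum_i\one(Y_i\le x,\delta_i=1)$, $R(x)=\sum_i\one(T_i\le x\le Y_i)$ and $\Yn=\max_iY_i$. With $0/0=0$, the PL estimator $\widehat F$ is given by
\begin{equation}\label{PL}
\Pi(x)=\prod_{y\le x}\Big(1-\frac{\Delta N(y)}{R(y)}\Big),\qquad 1-\widehat F(x)=\Pi(x)\one(x<\Yn),
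\end{equation}
and the estimator of the SRM is
\[ \Mh=\int_0^1\phi(u)\widehat F^{-1}(u)\,du. \]
For continuous $F$ this is the estimator of Biswas and Sen (2024). Formula \eqref{PL} handles ties in the usual way. In terms of the concave distortion $g(s)=\int_{1-s}^1\phi(u)\,du$, Fubini's theorem gives
\begin{equation}\label{dist}
M_\phi=\int_0^\tau g(\Fb(x))\,dx,\qquad \Mh=\int_0^{\Yn}g(\Pi(x))\,dx.
\end{equation}

\section{Distribution of the estimator}

We first characterize asymptotic normality. We then simplify the criterion for the spectra used in practice, and show that confidence intervals need no further condition.

\subsection{Asymptotic normality}

The following assumptions are in force throughout the paper.

\smallskip
\noindent\emph{Assumption 1:} $K$ is bounded away from zero on each compact subset of $\I$.

\noindent\emph{Assumption 2:} $\liminf_{x\uparrow\tau}P_0(T\le x\mid S\ge x)>0$.

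\noindent\emph{Assumption 3:} $M_\phi<\tau$.
\smallskip

If $T$ and $S$ are independent, Assumption 1 is just the identifiability requirement $K>0$ on $\I$, and Assumption 2 follows from it. Under any dependence, Assumption 2 holds if the deductibles are bounded by a constant smaller than $\tau$. Assumption 3 says that the risk is finite and is not simply the largest possible loss.

For $0\le x<\tau$ let
\[ v(x)=\int_{[0,x]}\frac{dF(y)}{\Fb(y)C(y)},\qquad A(x)=\int_x^\tau\phi(F(y))\Fb(y)\,dy,\qquad B(x)=\int_x^\tau g(\Fb(y))\,dy, \]
and let $A(\tau)=B(\tau)=0$. The asymptotic standard error of $\widehat F(x)$, capped at $\Fb(x)/2$, is
\[ s_n(x)=\Fb(x)\min\big\{\sqrt{v(x)/n},\,1/2\big\}. \]
We take $\phi$ left continuous and put $\phi(u)=\phi(0+)$ for $u\le0$. The three conditions are
\begin{align}
&\sigma^2:=\int_{\I}\frac{A^2(x)}{\Fb(x)C(x)}\,dF(x)<\infty,\tag{C1}\\
&B^2(x)=o(\Hb(x))\quad\text{as }x\uparrow\tau,\tag{C2}\\
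&\kappa_n:=\int_0^\tau s_n(x)\big[\phi(F(x)+s_n(x))-\phi(F(x)-s_n(x))\big]dx=o(n^{-1/2}).\tag{C3}
\end{align}

\begin{theorem}\label{main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\sqrt n(\Mh-M_\phi)$ converges in distribution to a law with mean zero.
\item[(b)] $0<\sigma^2<\infty$ and $\sqrt n(\Mh-M_\phi)\xrightarrow{d}N(0,\sigma^2)$.
\item[(c)] Conditions (C1), (C2) and (C3) hold.
\end{enumerate}
In that case $\Mh-M_\phi=n^{-1}\sum_{i=1}^n\psi_i+o_p(n^{-1/2})$, where
\[ \psi_i=\int_\I\one(T_i\le x\le Y_i)A(x)\,dv(x)-\one(\delta_i=1,Y_i<\tau)\frac{\alpha A(Y_i)}{K(Y_i)\Fb(Y_i)} \]
has mean zero and variance $\sigma^2$.
\end{theorem}

\noindent\textbf{Proof:} See Appendix C.

\medskip
Let (C2$'$) and (C3$'$) denote (C2) and (C3) with $O$ in place of $o$.

\begin{theorem}\label{tight}
$\sqrt n(\Mh-M_\phi)=O_p(1)$ if and only if (C1), (C2$'$) and (C3$'$) hold. If (C1) fails, there are no constants $\mu_n$ for which $\sqrt n(\Mh-\mu_n)=O_p(1)$.
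\end{theorem}

\noindent\textbf{Proof:} See Appendix C.

\begin{remark}
Under (C1) alone, Lemma \ref{expansion} gives
\[ \Mh-M_\phi=n^{-1}\sum_i\psi_i-B(\Yn)-D_n+o_p(n^{-1/2}), \]
where $D_n\ge0$ comes from the concavity of $g$. Condition (C2) controls $B(\Yn)$, and (C3) then controls $D_n$. The two terms have the same sign and cannot cancel. When they are not negligible, they lead to an underestimate of the risk.
\end{remark}

\begin{remark}
The variance in (C1) differs from the one displayed in Theorem 1 of Biswas and Sen (2024), which needs correction. For the mean of a completely observed uniform variable on $[0,1]$, their expression equals $1/4-1/36=2/9$, while (C1) gives the true value $1/12$.
\end{remark}

\subsection{Bounded and regular spectra}

Call $\phi$ \emph{regular} if there are $u_0<F(\tau-)$ and a non-decreasing function $\varpi$ with $\sum_{j\ge1}\varpi(2^{-j})<\infty$ such that
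\[ \phi(u+z(1-u))-\phi(u-z(1-u))\le\varpi(z)\frac{g(1-u)}{1-u},\qquad u_0<u<1,\quad 0<z\le\tfrac12. \]
The proportional hazards spectrum is regular, with $\varpi(z)$ a multiple of $z$. Consider the condition
\begin{equation}
\phi\text{ and }F^{-1}\text{ have no common discontinuity in }(0,1).\tag{NJ}
\end{equation}

\begin{theorem}\label{simple}
Let $\phi$ be bounded or regular, and let (C1) hold. Under (C2), condition (C3) is equivalent to (NJ). Under (C2$'$), condition (C3$'$) always holds.
\end{theorem}

\begin{corollary}\label{bounded}
Let $\phi$ be bounded and put $B_1(x)=\int_x^\tau\Fb(y)\,dy$. Then $\sqrt n(\Mh-M_\phi)$ has a centred normal limit if and only if (NJ) holds,
\[ \int_\I\frac{B_1^2}{\Fb C}\,dF<\infty,\qquad\text{and}\qquad B_1^2(x)=o(\Hb(x))\quad\text{as }x\uparrow\tau. \]
\end{corollary}

\noindent\textbf{Proof:} See Appendix C for both results.

\medskip
In particular, the validity of the central limit theorem for the exponential SRM does not depend on the coefficient of risk aversion.

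\subsection{Variance estimation and bootstrap approximation}

Define the Greenwood type estimators
\[ \widehat v(x)=\sum_{y\le x}\frac{n\,\Delta N(y)}{R(y)\{R(y)-\Delta N(y)\}},\qquad \widehat A(x)=\int_x^\infty\phi(\widehat F)(1-\widehat F)\,dy,\qquad \widehat\sigma^2=\int\widehat A^2\,d\widehat v. \]
Terms with a zero denominator are dropped, and the integrand of $\widehat A$ is zero where $\widehat F=1$. No density estimate is involved.

\begin{theorem}\label{var}
If the equivalent statements of Theorem \ref{main} hold, then $\widehat\sigma^2\xrightarrow{p}\sigma^2$. Hence $\sqrt n(\Mh-M_\phi)/\widehat\sigma\xrightarrow{d}N(0,1)$.
\end{theorem}

\noindent\textbf{Proof:} See Appendix C.

\medskip
Let $\Mh^*$ be computed through \eqref{PL} from $n$ triples drawn with replacement from the data, and let $P^*$ denote probability given the data.

\begin{theorem}\label{boot}
If the equivalent statements of Theorem \ref{main} hold, then
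\[ \sup_y\big|P^*\big(\sqrt n(\Mh^*-\Mh)\le y\big)-P\big(\sqrt n(\Mh-M_\phi)\le y\big)\big|\xrightarrow{p}0. \]
\end{theorem}

\noindent\textbf{Proof:} See Appendix C.

\section{Examples}

We write $\asymp$ when the ratio of two quantities stays between positive constants.

\subsection{Two severity distributions}

Let $T$ and $S$ be independent, with $G>0$ on $(x_0,\infty)$. Let $\phi$ be the proportional hazards spectrum with index $r<1$, or any bounded spectrum, in which case we put $r=1$.

\begin{enumerate}
\item \textbf{Shifted exponential distribution.} Let $\Fb(x)=e^{-p(x-x_0)}$ for $x\ge x_0$, and $P_0(S\ge x)\asymp e^{-qx}$ with $q\ge0$. At infinity $A\asymp B\asymp e^{-rpx}$ and $C\asymp\Hb\asymp e^{-(p+q)x}$. By Theorems \ref{main} and \ref{simple}, the central limit theorem holds if and only if
\[ \int dF/G<\infty\quad\text{and}\quad(2r-1)p>q. \]
\item \textbf{Pareto I distribution.} Let $\Fb(x)=(x_0/x)^p$ for $x\ge x_0>0$, with $rp>1$, and $P_0(S\ge x)\asymp x^{-q}$. Now $A\asymp B\asymp x^{1-rp}$ and $C\asymp\Hb\asymp x^{-p-q}$. The central limit theorem holds if and only if
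\[ \int dF/G<\infty\quad\text{and}\quad(2r-1)p>q+2. \]
\end{enumerate}

In both models the displayed conditions are exactly (C1), so when they fail the estimator is not $\sqrt n$-consistent. If $G(x)\asymp(x-x_0)^\nu$ near $x_0$, the truncation condition reads $\nu<1$. The condition $\int dF/G^2<\infty$ would require $\nu<1/2$.

\subsection{None of the conditions can be dropped}

If $\phi\equiv1$ then $\kappa_n=0$. With this spectrum, let $X$ and $T$ be uniform on $[0,1]$ and $S=\infty$. Then $B(x)=(1-x)^2/2$, $\Hb(x)=1-x^2$ and $\sigma^2=\infty$, so only (C1) fails. Next let $X$ be uniform on $\{0,1\}$, $T=0$ and $P_0(S\ge x)=(1-x)^3$ on $[0,1]$. Then $\sigma^2=1/4$ and $B^2(x)/\Hb(x)=1/(2-2x)$, so only (C2) fails.

For (C3), take $T=0$ and $S=\infty$, so that $\Hb=\Fb$ and $v=F/\Fb$. Put $u_j=1-2^{-j}$, and let $\phi$ be proportional to $2^{j/4}$ on $(u_j,u_{j+1}]$, $j\ge0$. Then $g(s)\asymp s^{3/4}$. Define $F$ by
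\[ F^{-1}(u)=u+\sum_{j\ge1}l_j\min\{1,4^j(u-u_j)^+\},\qquad l_j=j^{-2/3}2^{j/4}. \]
This $F$ has a positive density, so (NJ) holds. Where $u_j\le F(x)<u_{j+1}$ and $j\ge1$,
\[ B(x)\le c\,2^{-7j/4}+c\sum_{i\ge j}l_i2^{-3i/4}\le c\,j^{-2/3}2^{-j/2}. \]
This set has $dv$-measure $2^j$, and $A\le B$. Hence (C1) and (C2) hold.

Now let $2^{j+3}\le n\le2^{3j-2}$. The interval on which $u_j\le F\le u_j+4^{-j}$ has length at least $l_j$. On it, $s_n=\sqrt{F\Fb/n}\ge2^{-j/2-1}n^{-1/2}\ge4^{-j}$. So the bracket in (C3) includes the jump of $\phi$ at $u_j$, which is of order $2^{j/4}$. Summing over these $j$,
\[ \sqrt n\,\kappa_n\ge c\sum_j l_j2^{-j/4}=c\sum_jj^{-2/3}\asymp(\log n)^{1/3}. \]
By Theorem \ref{tight} the estimator is not even $\sqrt n$-consistent.

For the same $F$ and the regular spectrum $\frac34(1-u)^{-1/4}\asymp\phi(u)$, the same bound on $B$ holds, and Theorems \ref{main} and \ref{simple} give asymptotic normality. Thus no criterion that uses only the order of growth of $\phi$ can be necessary and sufficient.

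\section{Concluding remarks}

We have characterized when the PL estimator of an SRM is $\sqrt n$-consistent, and when it has a centred normal limit. Truncation and censoring act through the variance (C1) and the unobserved tail (C2). Nonlinearity acts through (C3). Beyond excluding common jumps, (C3) matters only for spectra that are both unbounded and irregular. Whenever the normal limit holds, Wald and bootstrap intervals are asymptotically valid.

The results concern non-negative losses, independent observations and the norming $\sqrt n$. They are first order results. We make no claim about Edgeworth expansions or second order accuracy of the bootstrap.

\appendix

\section{Some definitions}

\begin{definition}
A function $\phi$ on $(0,1)$ is an admissible risk spectrum if it is non-negative, non-decreasing and has integral one. The quantile function is $F^{-1}(u)=\inf\{x:F(x)\ge u\}$.
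\end{definition}

\noindent\textbf{The distortion.} With our extension of $\phi$, the function $g$ is concave and non-decreasing on $[0,\infty)$. Its right derivative $g'(s)=\phi(1-s)$ is right continuous. Since $g(0)=0$ and $g(1)=1$, for $0<s\le1$ and $r\ge0$,
\begin{equation}\label{g}
\max\{s,\,sg'(s)\}\le g(s),\qquad (1\wedge r)g(s)\le g(rs)\le(1\vee r)g(s).
\end{equation}
Put $a=g'(\Fb)\Fb\le g(\Fb)$, so that $A(x)=\int_x^\tau a\,dy$. By Assumption 3, $\phi(u)>0$ for some $u$ with $F^{-1}(u)<\tau$. Hence $A>0$ on $[0,\tau)$. Let
\[ D(s,t)=g(s)+g'(s)(t-s)-g(t)=\int_s^t\{g'(s)-g'(r)\}dr\ge0,\qquad D_n=\int_0^{\Yn}D(\Fb,\Pi)\,dx. \]
For $z\ge0$, with $z'=z\wedge\frac12$, put
\[ \omega(x,z)=\Fb(x)\big[\phi(F(x)+z'\Fb(x))-\phi(F(x)-z'\Fb(x))\big],\qquad \Omega(x,z)=z'\omega(x,z). \]
Both are non-decreasing in $z$, and $\omega\le\Fb g'(\Fb/2)\le2g(\Fb)$. For real $t>0$ let $\kappa(t)=\int_0^\tau\Omega(x,\sqrt{v(x)/t})\,dx$. This function is non-increasing, is at most $M_\phi$, and satisfies $\kappa(n)=\kappa_n$. Finally let $r_n(x)=\sqrt{v(x)/n}$ and
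\[ \theta_n=\sqrt n\int_0^\tau g(\Fb)\min\Big\{1,\frac1{n\Hb}\Big\}dx,\qquad \Theta_n=\theta_n+\sqrt n\sum_{j\ge0}4^{-j}\kappa(4^{-j}n). \]

\noindent\textbf{Weights.} To treat the bootstrap at the same time, we let observation $i$ be repeated $w_i=w_{ni}$ times. The $w_i$ are non-random non-negative integers with
\begin{equation}\label{w}
\sum_iw_i=n,\qquad\sum_iw_i^4\le\gamma n
\end{equation}
for a fixed $\gamma$. Then $\sum w_i^2\le\gamma n$, and by the Cauchy--Schwarz inequality the number $n'$ of positive weights is at least $n/\gamma$. In Lemmas \ref{basic}--\ref{upper}, the quantities $N,R,\Pi,\Yn,\Mh,D_n$ refer to this weighted sample. The original sample has unit weights.

\medskip
\noindent\textbf{Counting processes.} Let $d\Lambda=dF/\Fb(\cdot-)$. On $\I$ put
\[ \ell=\frac1{C(1-\Delta\Lambda)}=\frac\alpha{K\Fb},\qquad\text{so that}\qquad dv=\ell\,d\Lambda=\frac\alpha K\,d\Big(\frac1\Fb\Big). \]
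This defines the measure $dv$ on $\I$ even when $v=\infty$, and $\sigma^2=\int_\I A^2dv$. Let $R_i(x)=\one(T_i\le x\le Y_i)$ and
\[ m_i(x)=\one(Y_i\le x,\delta_i=1)-\int_{[0,x]}R_i\,d\Lambda,\qquad m=\sum_iw_im_i,\qquad J=\one(R>0),\qquad Z=\frac\Pi\Fb. \]
When $v$ is finite, put $\zeta_i(x)=\int_{[0,x]}\ell\,dm_i$ and $\bar\zeta=n^{-1}\sum_iw_i\zeta_i$. Then $\psi_i=-\int_{[0,\tau)}A\,d\zeta_i$.

For a constant $\lambda\ge2$, with $Z(0-)=1$, define on $\I$
\[ U(x)=(Z(x-)\wedge\lambda)\frac{nC(x)J(x)}{R(x)},\qquad V(x)=\frac{\sum_iw_i^2R_i(x)}{nC(x)},\qquad e_n(x)=E\big[(U(x)-1)^2V(x)\big]. \]
Put
\[ \xi(x)=-\frac1n\int_{[0,x]}U\ell\,dm,\qquad\rho(x)=\int_{[0,x]}(Z(y-)\wedge\lambda)(1-J(y))C(y)\,dv(y), \]
\[ t_n=\inf\{x\ge0:n\Hb(x)\le1/\lambda\},\qquad\En=\{\Yn\le t_n\text{ and }Z\le\lambda\text{ on }[0,\Yn)\}. \]
The letter $c$ denotes positive constants that may depend on the model, on $\gamma$ and on $\lambda$, but not on $n$ or $x$.

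\section{Some theorems and lemmas used in the proofs}

We use three standard facts. For the first two see Andersen et al.\ (1993) and Gill and Johansen (1990). The martingale treatment of truncation and of empty risk sets follows Keiding and Gill (1990).

\smallskip
\noindent(F1) Given $(T_i,S_i)$, the loss $X_i$ has the law $F$ conditioned on $[T_i,\infty)$. Take the filtration that contains all $(T_i,S_i)$ from the start, and the variables $\one(X_i\le y)$, $y\le x$, at time $x$. Then the $R_i$ are predictable. The $m_i$ are orthogonal martingales, square integrable on compact subsets of $[0,\tau)$, with $d\langle m_i\rangle=R_i(1-\Delta\Lambda)d\Lambda$. Consequently, when $v$ is finite,
\begin{equation}\label{br}
E\zeta_i^2(x)=v(x),\qquad n\,d\langle\xi\rangle=U^2V\,dv,\qquad n\,d\langle\xi+\bar\zeta\rangle=(U-1)^2V\,dv.
\end{equation}
Under (C1), $E\psi_i=0$ and $E\psi_i^2=\sigma^2$.

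\smallskip
\noindent(F2) (Duhamel's equation.) If $\Fb_j(x)=\prod_{[0,x]}(1-d\Lambda_j)$ for cumulative hazards $\Lambda_1,\Lambda_2$, and $\Fb_2(x)>0$, then
\[ \frac{\Fb_1(x)}{\Fb_2(x)}=1-\int_{[0,x]}\frac{\Fb_1(y-)}{\Fb_2(y)}\,d(\Lambda_1-\Lambda_2)(y). \]

\noindent(F3) If $W$ is binomial $(l-1,p)$ and $j\ge1$ is an integer, then
\[ E(1+W)^{-j}\le j!\,E\{(W+1)\cdots(W+j)\}^{-1}\le j!/(lp)^j. \]
Hence $E[W^{-j};W>0]\le2^jj!/(lp)^j$.

\begin{lemma}\label{det}
(a) For each $b\in\I$ there is $c$ such that, for $b\le y\le x<\tau$,
\[ \ell(x)\le\frac c{\Hb(x)},\qquad\int_{(y,x]}dv\le\frac c{\Hb(x)}\Big(1-\frac{\Fb(x)}{\Fb(y)}\Big). \]
Under (C1), $v\le c/\Hb$ on $[0,\tau)$.

(b) Under (C2), $\theta_n\to0$. Under (C2) and (C3), $\Theta_n\to0$. Under the corresponding primed conditions these sequences are bounded.
\end{lemma}

\begin{proof}
(a) Assumption 1 gives $\Hb>0$ on $[0,\tau)$. Assumptions 1 and 2 give $P_0(S\ge x)\le cK(x)$ on $[b,\tau)$. Also $\alpha\Hb(x)\le\Fb(x)P_0(S\ge x)$. The two bounds now follow from $\ell=\alpha/(K\Fb)$ and $dv=\alpha K^{-1}d(1/\Fb)$. Under (C1), $v(b)\le\sigma^2/A^2(b)<\infty$, which gives the last claim.

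(b) Let $\beta(t)=\int_0^\tau g(\Fb)\one(\Hb\le t)\,dx$. Either $\beta(t)=0$, or $\beta(t)=B(x_t)$ for a point $x_t<\tau$ with $\Hb(x_t)\le t$. So $\beta(t)/\sqrt t$ is bounded under (C2$'$), and tends to zero as $t\downarrow0$ under (C2). Since $n\wedge\Hb^{-1}=\int_{1/n}^\infty\one(\Hb\le t)t^{-2}dt$, we have
\[ \theta_n=\int_1^\infty\frac{\beta(s/n)}{\sqrt{s/n}}\,s^{-3/2}ds,\qquad \Theta_n-\theta_n=\sum_{j\ge0}2^{-j}\sqrt{4^{-j}n}\,\kappa(4^{-j}n). \]
As $\kappa$ is bounded and monotone, $\sqrt t\,\kappa(t)$ is bounded on $(0,\infty)$ under (C3$'$), and tends to zero at infinity under (C3). Dominated convergence finishes the proof.
\end{proof}

\begin{lemma}\label{basic}
Suppose that $v\le c/\Hb$ on $[0,\tau)$.
\begin{enumerate}
\item[(a)] If $Z\le\lambda$ on $[0,x)$, then $Z(x)-1=\xi(x)+\rho(x)$. Moreover $E\xi^2(x)+E\rho(x)\le cv(x)/n$ and $e_n\le c$.
\item[(b)] $\sup_nP(\En^c)\to0$ as $\lambda\to\infty$.
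\item[(c)] If $y_n\in\I$ and $nC(y_n)\to\infty$, then $e_n(y_n)\to0$. In particular $e_n\to0$ pointwise on $\I$.
\item[(d)] The variable $z(x)=|Z(x)-1|\one(x<\Yn)\one_{\En}$ satisfies $Ez^2(x)\le cv(x)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The cumulative hazard $\widehat\Lambda$ of $\Pi$ satisfies $d\widehat\Lambda-d\Lambda=J\,dm/R-(1-J)d\Lambda$. So the identity is (F2). The variable $R$ dominates a binomial $(n',C)$ variable. Therefore
\begin{equation}\label{hole}
C\,E(1-J)\le C(1-C)^{n'}\le\gamma/n,
\end{equation}
which bounds $E\rho$. If $w_i>0$, then given $R_i=1$ the variable $R-1$ dominates a binomial $(n'-1,C)$ variable. By (F3),
\[ E[U^2V]\le\lambda^2nC\sum_iw_i^2\,\frac{2C}{(n'C)^2}\le2\lambda^2\gamma^3. \]
Together with $EV\le\gamma$ and \eqref{br}, this gives the other two bounds.

(b) Fix $\eta>0$ and let $t=\inf\{x\ge0:n\Hb(x)\le\eta\}$. Then $P(\Yn>t)\le\eta$, and likewise $P(\Yn>t_n)\le1/\lambda$. Put $\Fb_J(x)=\prod_{[0,x]}(1-Jd\Lambda)$. By (F2), $\Pi/\Fb_J$ is a non-negative martingale with mean one. So its supremum exceeds $\sqrt\lambda$ with probability at most $\lambda^{-1/2}$. Since $-\log(1-u)\le u/(1-u)$, on $[0,t)$ we have
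\[ \log(\Fb_J/\Fb)\le Q:=\int_{[0,t)}(1-J)C\,dv. \]
By \eqref{hole}, $EQ\le\gamma v(t-)/n\le c_0/\eta$, with $c_0$ free of $\lambda$ and $\eta$. Thus
\[ P(\En^c)\le\eta+\lambda^{-1}+\lambda^{-1/2}+2c_0/(\eta\log\lambda). \]
Let $\lambda\to\infty$ and then $\eta\to0$.

(c) We have $v(y_n-)\le c/\Hb(y_n-)\le c/C(y_n)=o(n)$ and $P(\Yn\ge y_n)\to1$. Parts (a) and (b), used with arbitrarily large $\lambda$, give $Z(y_n-)\to1$ in probability. Also $ER=nC$ and $\operatorname{Var}R\le\gamma nC$. Hence $U(y_n)\to1$ in probability. By (F3), $EU^8\le c$, so $E(U(y_n)-1)^4\to0$. Finally $EV^2\le\gamma^2+\gamma/(nC)$ by \eqref{w}. Apply the Cauchy--Schwarz inequality.

(d) We have $z\le\lambda$ and $z\le|\xi|+\rho$. Hence $z^2\le4\xi^2+2\lambda\rho$, and (a) applies.
\end{proof}

The next proof uses the integration by parts device of Gill (1983).

\begin{lemma}\label{expansion}
Under (C1),
\[ \sqrt n(\Mh-M_\phi)=n^{-1/2}\sum_iw_i\psi_i-\sqrt nB(\Yn)-\sqrt nD_n+o_p(1). \]
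\end{lemma}

\begin{proof}
By \eqref{dist}, $\Mh-M_\phi=\int_0^{\Yn}a(Z-1)\,dx-B(\Yn)-D_n$. By Lemma \ref{basic}(b) we may fix $\lambda$ and work on $\En$. There $Z-1=\rho+(\xi+\bar\zeta)-\bar\zeta$ on $[0,\Yn)$. We treat the three terms in turn.

Since $v\le cn$ on $[0,t_n)$, for every $b<\tau$,
\[ \sqrt n\,E\int_0^{t_n}a\rho\,dx\le\frac c{\sqrt n}\int_{[0,t_n)}A\,dv\le\frac{cA(0)v(b)}{\sqrt n}+c\Big(\int_{(b,\tau)}A^2dv\Big)^{1/2}, \]
with $c$ free of $b$. Letting $n\to\infty$ and then $b\uparrow\tau$ shows that the first term is negligible.

Let $f$ be right continuous and of locally finite variation on $[0,\tau)$, with $f(0-)=0$. Put $f_A(y)=\int_{[0,y]}A\,df$. For $t<\tau$,
\[ \int_0^taf\,dx=\int_{[0,t]}\Big(1-\frac{A(t)}{A(y)}\Big)df_A(y)=A(t)\int_0^tf_A\,d\Big(\frac1A\Big). \]
The right side is at most $\sup|f_A|$ in absolute value. For a martingale $f$, Doob's inequality therefore gives
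\begin{equation}\label{doob}
E\sup_{t<\tau}\Big|\int_0^taf\,dx\Big|^2\le4E\int_{[0,\tau)}A^2\,d\langle f\rangle.
\end{equation}
The value $t=\Yn=\tau$ can occur only if $\tau$ and $v(\tau-)$ are finite, and is then covered by continuity. For $f=\sqrt n(\xi+\bar\zeta)$ the bound in \eqref{doob} is $4\int A^2e_n\,dv$. It tends to zero by Lemma \ref{basic} and dominated convergence.

For the third term, apply \eqref{doob} to $f=\sqrt n\{\bar\zeta-\bar\zeta(\cdot\wedge b)\}$. The bound is $4\gamma\int_{(b,\tau)}A^2dv$, which also bounds the second moment of $\sqrt n\int_{(b,\tau)}A\,d\bar\zeta$. If $\Yn>b$, then
\[ \int_0^{\Yn}a(x)\bar\zeta(x\wedge b)\,dx=\int_{[0,b]}A\,d\bar\zeta-A(\Yn)\bar\zeta(b). \]
Here $\Yn\to\tau$ in probability, so $A(\Yn)\bar\zeta(b)=o_p(n^{-1/2})$. Letting $b\uparrow\tau$ gives
\[ -\sqrt n\int_0^{\Yn}a\bar\zeta\,dx=-\sqrt n\int_{[0,\tau)}A\,d\bar\zeta+o_p(1)=n^{-1/2}\sum_iw_i\psi_i+o_p(1).\qedhere \]
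\end{proof}

\begin{lemma}\label{upper}
Under (C1), $\sqrt n\,EB(\Yn)\le\gamma\theta_n$ and $\sqrt n\,E[D_n\one_{\En}]\le c\,\Theta_n$.
\end{lemma}

\begin{proof}
The first bound follows from $EB(\Yn)=\int_0^\tau g(\Fb)(1-\Hb)^{n'}dx$. On $\En$, for $x<\Yn$, the definition of $D$ and \eqref{g} give
\[ D(\Fb,\Pi)\le\Omega(x,z(x))+(1+\lambda)g(\Fb)\one(z(x)>\tfrac12). \]
By Lemma \ref{basic}(d), $P(z>\frac12)\le c\min\{1,1/(n\Hb)\}$ and $P(z>2^{j-1}r_n)\le c4^{-j}$. Split according to the events $z\le r_n$ and $2^{j-1}r_n<z\le2^jr_n$, $j\ge1$. This gives
\[ E\,\Omega(x,z(x))\le c\sum_{j\ge0}4^{-j}\Omega(x,2^jr_n(x)). \]
Integrate over $x$.
\end{proof}

The last two lemmas serve the proofs of necessity. Both concern unit weights.

\begin{lemma}\label{lower}
Assume (C1) and let $b\in\I$. There is $k\ge1$ such that, for all $n$,
\[ P\Big(100\sqrt nD_n\ge\sqrt n\,\kappa_n-2\sqrt k\,\theta_n-2(b-a_F)\sqrt{v(b)}\Big)\ge\frac1{100}. \]
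\end{lemma}

\begin{proof}
\emph{Step 1.} Let $x_n\in[b,\tau)$ satisfy $n\Hb^2(x_n)v(x_n)\to\infty$, possibly along a subsequence. We claim that
\begin{equation}\label{uclt}
P(\Yn>x_n)\to1,\qquad(Z(x_n)-1)/r_n(x_n)\xrightarrow{d}N(0,1).
\end{equation}
Since $\Hb v\le c$, we have $n\Hb(x_n)\to\infty$ and $r_n(x_n)\to0$. This gives the first claim, and also $E\rho(x_n)/r_n(x_n)\to0$. On $[b,x_n]$, Lemma \ref{det} gives $C\ge1/\ell\ge\Hb(x_n)/c$. So by \eqref{br} and Lemma \ref{basic}(a),(c),
\[ \frac{E(\xi+\bar\zeta)^2(x_n)}{r_n^2(x_n)}\le\frac1{v(b)}\int_{[0,b]}e_n\,dv+\sup_{[b,x_n]}e_n\to0. \]
In view of Lemma \ref{basic}(a),(b), it remains to check Lindeberg's condition for the $\zeta_i(x_n)$. By Lemma \ref{det},
\[ |\zeta_1(x_n)-\zeta_1(b)|\le c/\Hb(x_n)=o\big(\sqrt{nv(x_n)}\big). \]
For large $n$, the event $|\zeta_1(x_n)|>\varepsilon\sqrt{nv(x_n)}$ therefore implies $2|\zeta_1(b)|\ge|\zeta_1(x_n)|>\varepsilon\sqrt{nv(b)}$. As $\zeta_1(b)$ is square integrable and $v(x_n)\ge v(b)>0$, Lindeberg's condition holds.

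\emph{Step 2.} Let $\mathcal A_\pm(x)=\{x<\Yn,\ \pm(Z(x)-1)\ge2r_n(x)\}$. A standard normal variable exceeds $2$ with probability greater than $1/50$. Hence there is $k\ge1$ such that $P(\mathcal A_\pm(x))\ge1/50$ for all $n$ and all $x$ in
\[ \mathcal G_n=\{x\in[b,\tau):n\Hb^2(x)v(x)\ge k\}. \]
Otherwise we could choose a sequence that contradicts \eqref{uclt}.

On $\mathcal A_\pm(x)$ we have $\pm(\Pi-\Fb)\ge2s_n$. The integral form of $D$ then gives $D(\Fb,\Pi)\ge d_\pm(x)$, where
\[ d_+=s_n\{\phi(F)-\phi(F-s_n)\},\qquad d_-=s_n\{\phi(F+s_n)-\phi(F)\}. \]
Let $\tilde\kappa_n=\int_{\mathcal G_n}(d_++d_-)\,dx$ and $\tilde D_n=\int_{\mathcal G_n}(d_+\one_{\mathcal A_+}+d_-\one_{\mathcal A_-})\,dx$. Then $\tilde D_n\le D_n$, $0\le\tilde D_n\le\tilde\kappa_n$ and $E\tilde D_n\ge\tilde\kappa_n/50$. It follows that $P(D_n\ge\tilde\kappa_n/100)\ge1/100$.

Finally, the integrand of $\kappa_n$ is at most $2g(\Fb)(r_n\wedge\frac12)$. It vanishes below $a_F$, and $r_n\le\sqrt k/(n\Hb)$ on $[b,\tau)\setminus\mathcal G_n$. Thus $\sqrt n(\kappa_n-\tilde\kappa_n)\le2(b-a_F)\sqrt{v(b)}+2\sqrt k\,\theta_n$.
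\end{proof}

A finite information bound is classically necessary for the existence of a regular estimator (van der Vaart 1991). The next proof borrows the idea of a contiguous perturbation. Since tightness is assumed under one law only, regularity is replaced by an explicit coupling that leaves both ends of the sample unchanged.

\begin{lemma}\label{nec}
If $\sqrt n(\Mh-\mu_n)=O_p(1)$ for some constants $\mu_n$, then (C1) holds.
\end{lemma}

\begin{proof}
Choose $r>0$ with $P(\sqrt n|\Mh-\mu_n|>r)\le1/8$ for all $n$. Let $[y_0,y_1]\subset\I$ have $\sigma_0^2:=\int_{[y_0,y_1]}A^2dv>0$. This number is finite by Assumption 1. We show that $\sigma_0\le4r$. Letting the interval increase to $\I$ then proves the lemma.

If $\Hb(\tau-)>0$, take $b=\tau$, which is then finite. Otherwise take $b\in(y_1,\tau)$; in this case we let $b\uparrow\tau$ at the end. Put $\I_b=[y_0,b]\setminus\{\tau\}$. On this bounded interval $\ell$ and $1/\Fb$ are bounded and $dv$ is finite.

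\emph{Step 1: localization.} A superscript $\circ$ means that all products and integrals start at $y_0$, with $y_0$ included. Thus $Z^\circ=\Pi^\circ\Fb(y_0-)/\Fb$. By Lemma \ref{det}, $v^\circ\le c/\Hb$. So Lemma \ref{basic} holds for these processes, with the same proof. Take $\lambda\ge\sup_{\I_b}1/\Fb$. Then Lemma \ref{basic} and Doob's inequality give
\begin{equation}\label{loc}
\sup_{\I_b}|Z^\circ-1+\bar\zeta^\circ|=o_p(n^{-1/2}),\qquad\sup_{\I_b}|\bar\zeta^\circ|=O_p(n^{-1/2}).
\end{equation}
The same holds with any smaller $y'\in\I$ in place of $y_0$. Moreover $E\{1-\Pi(y'-)\}\le E\widehat\Lambda(y'-)\le\Lambda(y'-)$ and $F(y'-)\le\Lambda(y'-)$, and $\Lambda(y'-)$ can be made arbitrarily small. Hence
\begin{equation}\label{cons}
\sup_{\I_b}|\Pi-\Fb|\xrightarrow{p}0.
\end{equation}
Also $\Pi\le\Pi^\circ$, so Lemma \ref{basic}(b) and \eqref{g} give $\Mh=O_p(1)$.

\emph{Step 2: the coupling.} Let $h=A\one_{[y_0,y_1]}/(2\sigma_0C)$, a bounded function, and let $n$ be large. Independently for each $i$, do the following. If $\delta_i=1$ and $X_i=x$, then with probability $h(x)/\sqrt n$ draw a candidate $\tilde X_i$ from $F$ conditioned on $(x,\infty)$. Accept it if $\tilde X_i\wedge S_i\le b$. Put $X_i'=\tilde X_i$ if a candidate is accepted, and $X_i'=X_i$ otherwise. Primes on sample quantities refer to the sample $(X_i',T_i,S_i)$.

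Under $P$, the event $\{\delta=1,X\in dx\}$ has probability $C\,d\Lambda$. Given this event, $(T,S)$ has its $P_0$-law conditioned on $T\le x\le S$. So a candidate drawn at $x$ is rejected with probability
\begin{equation}\label{rej}
\pi(x)=\frac{P_0(T\le x,S>b)\Fb(b)}{K(x)\Fb(x)}\le\ell(x)\Hb(b).
\end{equation}
Counting the mass that leaves and enters each point, we find that $(X',T,S)$ has density $1+n^{-1/2}f_b$ with respect to the law of $(X,T,S)$, where
\[ f_b=-\delta h(X)\Big\{1-\one(S>b)\frac{\Fb(b)}{\Fb(X)}\Big\}+\one(Y\le b)\int_{[T,X)}\one(x\le S)h(x)\frac{dF(x)}{\Fb(x)}. \]
The first term is read as zero where $h(X)=0$. These functions are bounded uniformly in $b$ and have mean zero.

For $b=\tau$, the value at observation $i$ is $-\int h(1-\Delta\Lambda)^{-1}dm_i$. So $Ef_\tau^2=\int h^2C^2dv=1/4$. By \eqref{rej}, $E|f_b-f_\tau|\le c\Hb(b)$. We may therefore assume that $Ef_b^2\le\log2$. The likelihood ratio of the two samples then has second moment $(1+Ef_b^2/n)^n\le2$. Hence, for every measurable set $\mathcal A$,
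\begin{equation}\label{contig}
P(\text{primed sample}\in\mathcal A)\le\{2P(\text{sample}\in\mathcal A)\}^{1/2}.
\end{equation}
It follows that \eqref{loc} and \eqref{cons} hold for the primed sample too, and that
\begin{equation}\label{close}
P\big(\sqrt n(\Mh'-\Mh)\le2r\big)\ge1-\tfrac18-\tfrac12=\tfrac38.
\end{equation}

\emph{Step 3: the mean shift.} Let $y\in\I_b$. Replacing $X_i=x>y$ by a candidate does not change $\zeta_i^\circ(y)$. Replacing $X_i=x\le y$ decreases it by $\ell(x)-\int_{(x,y]}\ell\,d\tilde m_i$, where $\tilde m_i$ is the martingale of $(\tilde X_i,T_i,S_i)$. This integral has mean zero, and equals $-\int_{(x,y]}dv$ for a rejected candidate. Therefore $\sqrt n\,E\{\zeta_i^\circ(y)-\zeta_i^{\prime\circ}(y)\}$ equals
\[ k_b(y)=\int_{[y_0,y]}h(x)\Big[\ell(x)-\pi(x)\Big\{\ell(x)+\int_{(x,y]}dv\Big\}\Big]C(x)\,d\Lambda(x). \]
The square bracket is non-negative. Indeed, suppose $\pi(x)>0$. On $[x,b]$ we have $K\ge K_*:=P_0(T\le x,S>b)$. So the expression in braces is at most $\alpha/(K_*\Fb(y))\le\ell(x)/\pi(x)$.

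Thus $k_b\ge0$. If $\Hb(\tau-)=0$, then \eqref{rej} gives $k_b(y)\to k_\tau(y)=\int_{[y_0,y]}hC\,dv$ for each $y$ as $b\uparrow\tau$. By Fubini's theorem,
\begin{equation}\label{gain}
\int_{y_0}^\tau ak_\tau\,dy=\int AhC\,dv=\sigma_0/2.
\end{equation}

\emph{Step 4: comparison.} Let $\Xi_n=\sqrt n(\Pi^{\prime\circ}/\Pi^\circ-1)$ on $\I_b$. It is well defined with probability tending to one. By \eqref{loc}, $\Xi_n=\sqrt n(\bar\zeta^\circ-\bar\zeta^{\prime\circ})+o_p(1)$ uniformly. The differences $\zeta_i^\circ-\zeta_i^{\prime\circ}$ are independent and bounded, and vanish with probability $1-O(n^{-1/2})$. So the leading term has mean $k_b$ and variance $O(n^{-1/2})$, uniformly on $\I_b$. Hence $\int_{\I_b}|\Xi_n-k_b|\,dy\to0$ in probability. If $b<\tau$, then also $\Xi_n(b)\to k_b(b)\ge0$ in probability.

The coupling changes no factor of \eqref{PL} outside $[y_0,b]$. So $\Pi'=\Pi$ below $y_0$, and $\Pi'(y)=\Pi(y)\{1+n^{-1/2}\Xi_n(y\wedge b)\}$ on $[y_0,\tau)$. With probability tending to one, $\Yn'=\Yn\ge b$. Use $g(t)-g(s)\ge g'(t)(t-s)$ on $\I_b$, and \eqref{g} beyond $b$. This gives
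\[ \sqrt n(\Mh'-\Mh)\ge\int_{\I_b}g'(\Pi')\,\Pi\,\Xi_n\,dy-\Xi_n(b)^-\Mh. \]
The last term is absent if $b=\tau$, and is $o_p(1)$ otherwise.

Fix $\eta>0$. By \eqref{cons} for the primed sample, $g'(\Fb+\eta)\le g'(\Pi')\le g'(\Fb/2)\le c$ on $\I_b$ with probability tending to one. The right side above is therefore at least $\int_{\I_b}g'(\Fb+\eta)\Fb k_b\,dy-o_p(1)$. Compare with \eqref{close} and let $\eta\downarrow0$, using the right continuity of $g'$. We get $\int_{\I_b}ak_b\,dy\le2r$. By \eqref{gain}, with Fatou's lemma if $b\uparrow\tau$, we conclude that $\sigma_0\le4r$.
\end{proof}

\section{Proofs of results in Section 3}

\noindent\textbf{Proof of Theorem \ref{main}:} Assume (c). Lemmas \ref{det}(b), \ref{basic}(b) and \ref{upper} give $B(\Yn)+D_n=o_p(n^{-1/2})$. By Lemma \ref{expansion},
\begin{equation}\label{lin}
\sqrt n(\Mh-M_\phi)=n^{-1/2}\sum_iw_i\psi_i+o_p(1)
\end{equation}
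for every array of weights satisfying \eqref{w}. Also $\sigma^2>0$, because $A>0$ and $v>0$ on $\I$. Unit weights give (b) and the stated representation. Clearly (b) implies (a).

Assume (a). Lemma \ref{nec} gives (C1). Put $\Psi_n=n^{-1/2}\sum\psi_i$ and $\Gamma_n=\sqrt n\{B(\Yn)+D_n\}\ge0$. By Lemma \ref{expansion}, the pair $(\Psi_n,\Gamma_n)$ is tight. For any subsequential limit $(\Psi,\Gamma)$, both $\Psi$ and $\Psi-\Gamma$ are integrable with mean zero. So $\Gamma=0$ almost surely. Thus $\sqrt nB(\Yn)$ and $\sqrt nD_n$ both tend to zero in probability.

If $\Hb(\tau-)>0$, condition (C2) is trivial. Otherwise let $x\uparrow\tau$ and $n=\lceil1/\Hb(x)\rceil\to\infty$. Then
\begin{equation}\label{max}
P\Big(\sqrt nB(\Yn)\ge B(x)/\sqrt{\Hb(x)}\Big)\ge P(\Yn\le x)=(1-\Hb(x))^n\to e^{-1}.
\end{equation}
This proves (C2), and so $\theta_n\to0$. Lemma \ref{lower} now gives $\limsup\sqrt n\,\kappa_n\le2(b-a_F)\sqrt{v(b)}$ for every $b\in\I$. Letting $b\downarrow a_F$ proves (C3).\qed

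\medskip
\noindent\textbf{Proof of Theorem \ref{tight}:} The last statement is Lemma \ref{nec}. Under (C1), (C2$'$) and (C3$'$), the sequence $\Theta_n$ is bounded. Lemmas \ref{basic}(b), \ref{expansion} and \ref{upper} then give tightness.

Conversely, tightness gives (C1). By Lemma \ref{expansion}, the non-negative variables $\sqrt nB(\Yn)$ and $\sqrt nD_n$ are $O_p(1)$. Now \eqref{max} gives (C2$'$), so $\theta_n$ is bounded. Lemma \ref{lower} gives (C3$'$).\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{simple}:} Assume (C1) and (C2$'$). Fix $b_0\in\I$, with $F(b_0)>u_0$ in the regular case, and let $b\in[b_0,\tau)$. On $[0,b]$ we have $\sqrt n\,\Omega(x,r_n(x))\le2\sqrt{v(b)}$. By dominated convergence,
\[ \sqrt n\int_0^b\Omega(x,r_n(x))\,dx\to\int_0^b\sqrt v\,\Fb\,\{\phi(F+)-\phi(F)\}\,dx. \]
The function $F^{-1}$ jumps at $u$ exactly when $\{F=u\}$ has positive length. So this limit vanishes for all $b$ if and only if (NJ) holds. Both claims therefore follow once we prove
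\begin{equation}\label{tail}
\sqrt n\int_b^\tau\Omega(x,r_n(x))\,dx\le c\,\varepsilon_b,\qquad\varepsilon_b=\sup_{b\le x<\tau}\frac{B(x)}{\sqrt{\Hb(x)}},
\end{equation}
with $c$ free of $n$ and $b$.

As in Lemma \ref{det}(b),
\begin{equation}\label{mass}
\int_b^\tau g(\Fb)\one(\Hb\le t)\,dx\le\varepsilon_b\sqrt t,\qquad t>0.
\end{equation}
Put $z_n=r_n\wedge\frac12$ and $\mathcal L_j=\{x\in[b,\tau):2^{-j-1}<z_n(x)\le2^{-j}\}$ for $j\ge1$. Only finitely many of these sets are non-empty. On $\mathcal L_j$ we have $v>4^{-j-1}n$, and so $\Hb\le c4^j/n$. By \eqref{mass},
\begin{equation}\label{layer}
\sqrt n\int_{\mathcal L_j}z_n\,g(\Fb)\,dx\le c\,\varepsilon_b.
\end{equation}
If $\phi$ is regular, then $\Omega(x,r_n)\le\varpi(2^{-j})z_ng(\Fb)$ on $\mathcal L_j$. Summing \eqref{layer} over $j$ gives \eqref{tail}.

If $\phi$ is bounded, then $d\phi$ is a finite measure on $(0,1)$. By Fubini's theorem and $\Fb\le g(\Fb)$, it suffices to show that, uniformly in $u\in(0,1)$,
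\begin{equation}\label{jump}
\sum_j\sqrt n\int_{\mathcal L_j(u)}z_n\,g(\Fb)\,dx\le c\,\varepsilon_b,\qquad\mathcal L_j(u)=\mathcal L_j\cap\{|F-u|\le z_n\Fb\}.
\end{equation}
Let $i$ be the largest index with $\mathcal L_i(u)\ne\emptyset$; if there is none, there is nothing to prove. The terms $j=i$ and $j=i-1$ are covered by \eqref{layer}.

Let $j\le i-2$, $x\in\mathcal L_j(u)$ and $y\in\mathcal L_i(u)$. Then $v(y)\le4^{-i}n\le v(x)/4$, so $y<x$. Both $(1-u)/\Fb(x)$ and $(1-u)/\Fb(y)$ are within $2^{-j}$ of one. Hence $1-\Fb(x)/\Fb(y)\le2^{1-j}$. By Lemma \ref{det}(a), applied with $b_0$,
\[ \tfrac34v(x)\le v(x)-v(y)\le c2^{-j}/\Hb(x). \]
Thus $\Hb\le c2^j/n$ on $\mathcal L_j(u)$. By \eqref{mass}, the $j$th term of \eqref{jump} is at most $c2^{-j/2}\varepsilon_b$. Summing proves \eqref{jump}.\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{bounded}:} The function $\phi(F)$ is bounded above, and by Assumption 3 it is bounded away from zero near $\tau$. Hence $A\asymp B\asymp B_1$ on $[0,\tau)$. Apply Theorems \ref{main} and \ref{simple}.\qed

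\medskip
\noindent\textbf{Proof of Theorem \ref{var}:} Let $R^+=R-\Delta N$. For a function $f$ that vanishes outside $\I$,
\[ \int f\,d\widehat v=\frac1n\sum_i\delta_i\frac{f(Y_i)\ell(Y_i)}{C(Y_i)}\chi_i,\qquad\chi_i=\frac{nC(Y_i)}{R(Y_i)}\cdot\frac{n\,\one(R^+(Y_i)>0)}{\ell(Y_i)R^+(Y_i)}. \]
Condition on $\delta_i=1$ and $Y_i=y\in\I$. Then $R(y)-1$ is binomial $(n-1,C(y))$, and $R^+(y)$ is binomial $(n-1,1/\ell(y))$. So $\chi_i\to1$ in conditional probability. By (F3) and the Cauchy--Schwarz inequality, its conditional second moment is bounded uniformly in $n$ and $y$. Hence the conditional mean of $|\chi_i-1|$ is bounded and tends to zero for each $y$. Since $E[\delta f(Y)\ell(Y)/C(Y)]=\int f\,dv$, dominated convergence and the law of large numbers give
\begin{equation}\label{vhat}
E\widehat v(x)\le cv(x)\quad(x<\tau),\qquad\int f\,d\widehat v\xrightarrow{p}\int f\,dv\quad\text{for }f\in L^1(dv).
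\end{equation}

Put $A_n=(A-A(\Yn))^+$. If $\Yn\ge b$, then $(A-A(b))^+\le A_n\le A$. So \eqref{vhat} gives $\int A_n^2\,d\widehat v\to\sigma^2$ in probability. By Minkowski's inequality,
\[ \|\widehat A-A_n\|_{L^2(d\widehat v)}\le\int_0^{\Yn}|g'(\Pi)\Pi-a|\sqrt{\widehat v}\,dx. \]
It remains to show that the right side tends to zero in probability.

On $\En$, for $x<\Yn$ and with $z$ as in Lemma \ref{basic}(d),
\[ |g'(\Pi)\Pi-a|\le\omega(x,z)\one(z\le\tfrac14)+c\,g(\Fb)z. \]
For $z\le\frac14$ this follows by writing the difference as $\Fb\{g'(\Pi)-g'(\Fb)\}+g'(\Pi)(\Pi-\Fb)$. For $z>\frac14$ it follows from $g'(\Pi)\Pi+a\le(\lambda+1)g(\Fb)$.

Only $x<t_n$ matters, and there $1/(n\Hb)\le\lambda$ and $r_n\le c$. By \eqref{vhat}, Lemma \ref{basic}(d) and the Cauchy--Schwarz inequality,
\[ E\big[z\sqrt{\widehat v}\big]\le cv/\sqrt n\le c\sqrt n\min\{1,1/(n\Hb)\}. \]
For the other term use the dyadic splitting of Lemma \ref{upper}. On $z\le\frac14$ only $j=0$ and indices with $2^jr_n\le\frac12$ occur. For these indices $2^jr_n\,\omega(x,2^jr_n)\le c\,\Omega(x,2^jr_n)$. Summing over them,
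\[ E\big[\omega(x,z)\one(z\le\tfrac14)\sqrt{\widehat v}\big]\le c\sqrt v\sum_j2^{-j}\omega(x,2^jr_n)\le c\sqrt n\sum_{j\ge0}4^{-j}\Omega(x,2^jr_n). \]
Integration gives $E[\one_{\En}\|\widehat A-A_n\|_{L^2(d\widehat v)}]\le c\,\Theta_n\to0$. Lemma \ref{basic}(b) completes the proof.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{boot}:} The bootstrap estimator is the weighted estimator with multinomial weights independent of the data. For fixed $\gamma$, \eqref{lin} holds along every array satisfying \eqref{w}. Its remainder therefore tends to zero in probability uniformly over such weights. Multinomial weights have $Ew_i^4\le15$, so they satisfy \eqref{w} with probability at least $1-15/\gamma$. Condition on the weights, let $n\to\infty$ and then $\gamma\to\infty$, and subtract \eqref{lin} for unit weights. This gives
\[ \sqrt n(\Mh^*-\Mh)=n^{-1/2}\sum_i(w_i-1)\psi_i+o_p(1) \]
under the joint law. By Markov's inequality, the $P^*$-probability that the remainder exceeds any fixed $\varepsilon>0$ in absolute value tends to zero in probability.

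The leading term is the normalized bootstrap mean of the i.i.d.\ variables $\psi_i$, which have finite variance $\sigma^2>0$. By Theorem 2.1 of Bickel and Freedman (1981), its conditional law converges weakly to $N(0,\sigma^2)$ almost surely. The limit distribution function is continuous, so the convergence is uniform. Theorem \ref{main} completes the proof.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Acerbi, C. (2002). Spectral measures of risk: a coherent representation of subjective risk aversion. \emph{Journal of Banking \& Finance} 26, 1505--1518.
\item Akritas, M.G. (2000). The central limit theorem under censoring. \emph{Bernoulli} 6, 1109--1120.
\item Andersen, P.K., Borgan, \O., Gill, R.D., Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer, New York.
\item Beutner, E., Z\"ahle, H. (2016). Functional delta-method for the bootstrap of quasi-Hadamard differentiable functionals. \emph{Electronic Journal of Statistics} 10, 1181--1222.
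\item Bickel, P.J., Freedman, D.A. (1981). Some asymptotic theory for the bootstrap. \emph{Annals of Statistics} 9, 1196--1217.
\item Biswas, S., Sen, R. (2024). Estimation of spectral risk measure for left truncated and right censored data. arXiv:2402.14322.
\item Gill, R.D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Annals of Statistics} 11, 49--58.
\item Gill, R.D., Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Annals of Statistics} 18, 1501--1555.
\item Kaji, T. (2019). Asymptotic theory of $L$-statistics and integrable empirical processes. arXiv:1910.07572.
\item Keiding, N., Gill, R.D. (1990). Random truncation models and Markov processes. \emph{Annals of Statistics} 18, 582--602.
\item Kr\"atschmer, V., Schied, A., Z\"ahle, H. (2015). Quasi-Hadamard differentiability of general risk functionals and its application. \emph{Statistics \& Risk Modeling} 32, 25--47.
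\item Lai, T.L., Ying, Z. (1991). Estimating a distribution function with truncated and censored data. \emph{Annals of Statistics} 19, 417--442.
\item Mason, D.M., Shorack, G.R. (1992). Necessary and sufficient conditions for asymptotic normality of $L$-statistics. \emph{Annals of Probability} 20, 1779--1804.
\item S\'anchez Sellero, C., Gonz\'alez Manteiga, W., Van Keilegom, I. (2005). Uniform representation of product-limit integrals with applications. \emph{Scandinavian Journal of Statistics} 32, 563--581.
\item Stigler, S.M. (1973). The asymptotic distribution of the trimmed mean. \emph{Annals of Statistics} 1, 472--477.
\item Stute, W. (1995). The central limit theorem under random censorship. \emph{Annals of Statistics} 23, 422--439.
\item Stute, W., Wang, J.-L. (2008). The central limit theorem under random truncation. \emph{Bernoulli} 14, 604--622.
\item Tsai, W.-Y., Jewell, N.P., Wang, M.-C. (1987). A note on the product-limit estimator under right censoring and left truncation. \emph{Biometrika} 74, 883--886.
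\item van der Vaart, A.W. (1991). On differentiable functionals. \emph{Annals of Statistics} 19, 178--204.
\item Wang, S. (1996). Premium calculation by transforming the layer premium density. \emph{ASTIN Bulletin} 26, 71--92.
\item Zhou, Y. (1996). A note on the TJW product-limit estimator for truncated and censored data. \emph{Statistics \& Probability Letters} 26, 381--387.
\end{list}

\end{document}
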